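# More Friends, Fewer Meetings: Nearly Tight Round Bounds for the Friedkin–Johnsen Equilibrium on Undirected Graphs with Unbounded Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents who hear one uniformly random neighbor per round and want to come within $\varepsilon$ of the Friedkin–Johnsen equilibrium. Consider simple undirected graphs with degrees between $\delta$ and $\Delta$ and self confidence at least $\rho$. For small $\rho,\varepsilon$, for $\Delta\ge2$ and for $n\ge\Delta^3/\rho$ agents, we prove that the optimal worst-case number of rounds is
$$\min\left\{\frac1{\sqrt\rho}+\frac1{\varepsilon^2}\Big(1+\frac1{\delta\rho}\Big),\ \ \Delta+\sqrt{\frac{\Delta}{\delta\rho}}\right\},$$
up to a factor polylogarithmic in $n/(\rho\varepsilon)$. Our protocols need no labels and no knowledge of the graph. They do use private randomness, and they place messages of unbounded length in the low-order digits of the opinions. The lower bound holds even for agents who know the graph. In particular, if $\delta\ge\rho^{-1/2}$ and the accuracy is constant, one random neighbor per round is almost as good in the worst case as all of them, however large the degrees are. The main tool is that, on every undirected graph of minimum degree $\delta$, an agent can sample a $K$-step random walk from $\tilde O(\sqrt K+K/\delta)$ rounds of such meetings.

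**Keywords:** Opinion dynamics · Limited information · Random walks · Gossip.

## 1 Introduction

### 1.1 Friedkin–Johnsen Model

An instance $I=(G,s,\alpha)$ of the Friedkin–Johnsen model (FJ-model) [12] has a simple undirected graph $G=(V,E)$ on $n$ agents, not necessarily connected. Agent $i$ has a set $N_i$ of $d_i$ neighbors, an internal opinion $s_i\in[0,1]$ and a self confidence $\alpha_i$. Throughout,
$$1\le\delta\le d_i\le\Delta,\qquad 0<\rho\le\alpha_i\le1 .$$
The equilibrium $x^*$ is the unique solution of
$$x_i^*=\alpha_is_i+\frac{1-\alpha_i}{d_i}\sum_{j\in N_i}x_j^*. \tag{1}$$
It is also the Nash equilibrium of an opinion formation game [4]. Iterating (1) gives error $\varepsilon$ after $O(\rho^{-1}\log(1/\varepsilon))$ rounds, in each of which everybody consults all her neighbors.

The manuscript [1], which is our starting point, objects that this is unrealistic for people with hundreds of friends. In its *unlabeled* setting, agent $i$ receives at round $t$ only the opinion $x_j(t-1)$ of one uniformly random neighbor $j$, drawn independently of everything else. We say that $i$ *hears* $j$. Agent $j$ learns nothing from the meeting. In the *labeled* setting $i$ also learns who $j$ is. A *graph oblivious protocol* determines $x_i(t)\in[0,1]$ from $s_i$, $\alpha_i$, the values received and, in this paper, private randomness. A *graph aware* protocol may also depend on $G$.

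Two rules of [1] are relevant here. Averaging everything heard so far gives error $\tilde O(t^{-\min(1/2,\rho)})$. Storing the last opinion of each labeled neighbor gives error $\varepsilon$ in $\tilde O(\Delta/\rho)$ rounds. Fotakis, Kandiros, Kontonis and Skoulakis [11] study a weighted version and show that no-regret rules need roughly $1/\varepsilon$ rounds there. When all $\alpha_i=\rho$, the task is also a case of policy evaluation with a generative model [2], and temporal difference learning solves it in $\tilde O(1/(\rho\varepsilon^2))$ rounds [17]. None of these upper bounds improves when everybody has many friends. So the question behind the model remains: how many rounds does limited information really cost in such a network?

Earlier work on gossip does not answer this. Censor-Hillel, Haeupler, Kelner and Maymounkov [6] simulate communication with all neighbors using one call per round, but their agents choose whom to call and the calls are two-way. Das Sarma, Nanongkai, Pandurangan and Tetali [9] speed up random walks using all edges in every round. Bounds for uniform rumor spreading, such as [14], depend on the expansion of the graph. Closest to our tools are two results. Elsässer and Sauerwald [10] couple a walk with a rumor and show that, if $\Delta=O(\delta)$, the broadcast time is $O(\mathrm{BLA}/\delta+(n/\delta)^2\log^2n)$, where BLA is the blanket time. Holm, King, Thorup, Zamir and Zwick [16] show that if each vertex samples $k\ge C\log n$ edges, then in expectation only $O(n/k)$ edges join different components of the undirected sample.

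### 1.2 Our Results

The letters $C,c$ denote positive universal constants, which may change from line to line. Put
$$\Phi_1=\frac1{\sqrt\rho}+\frac1{\varepsilon^2}\Big(1+\frac1{\delta\rho}\Big),\qquad \Phi_2=\Delta+\sqrt{\frac{\Delta}{\delta\rho}},\qquad \Lambda=\ln\frac n{\rho\varepsilon}.$$

**Theorem 1.** *In the unlabeled setting there are two randomized graph oblivious protocols, using opinions of unbounded precision, with the following property. For every instance and every $0<\varepsilon\le1/2$,*
$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\varepsilon \tag{2}$$
*holds for the first protocol whenever $t\ge C\Lambda^7\Phi_1$, and for the second whenever $t\ge C\Lambda^7\Phi_2$.*

Neither protocol is given any of $n,\delta,\Delta,\rho,\varepsilon$. The better of the two is optimal up to the factor $\Lambda^7$.

**Theorem 2.** *Let $1\le\delta\le\Delta$ be integers, $\Delta\ge2$, $\rho\le1/16$ and $\varepsilon\le1/100$. Suppose that a protocol satisfies (2) at round $t$ on all instances with these parameters and at most $\Delta^3/\rho$ agents. Then $t\ge c\min\{\Phi_1,\Phi_2\}$. This holds even with labels, shared randomness, unbounded messages, and full knowledge of $G$ and $\alpha$.*

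We point out three consequences, ignoring powers of $\Lambda$.

- If $\delta\ge\rho^{-1/2}$, constant accuracy takes $\rho^{-1/2}$ rounds, whatever the maximum degree. This is quadratically faster than the FJ-model itself. By Lemma 8, hearing all neighbors in every round would not be faster in the worst case.
- On regular graphs, the worst case over all degrees is $\varepsilon^{-2}+\varepsilon^{-1}\rho^{-1/2}$ rounds. On arbitrary graphs it is $\varepsilon^{-2}\rho^{-1}$.
- On $d$-regular graphs with $\alpha_i=1/(d+1)$, a case analyzed in [1], the earlier bounds above are $d^2$ and $d/\varepsilon^2$. Ours is $\sqrt d+\varepsilon^{-2}$, so for large $d$ an agent finishes long before she has met most of her friends.

These are statements about the information that random meetings carry. We do not claim that the protocols are natural behavior or that they have no regret. Whether short messages suffice remains open.

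The first bound of Theorem 1 rests on a result that does not mention opinions.

**Theorem 3.** *Suppose that agents have distinct names, and that an agent who is heard passes on everything she knows. Let $K,m\ge1$ and $L\ge\log_2(2nKm)$ be integers. After*
$$t\ge CL^5\big(\sqrt K+m(1+K/\delta)\big)$$
*rounds, any given agent $i$ can output $m$ trajectories whose joint law is within total variation distance $2^{-L}$ of that of $m$ independent $K$-step simple random walks from $i$.*

By the Carne–Varopoulos bound [5], a $K$-step walk stays within graph distance $\tilde O(\sqrt K)$ of its start. The difficulty is that when degrees are large, most edges of that ball are never used by a meeting, and most of its vertices may stay unknown to $i$. Section 3 shows that meetings quickly reach any *set* that the walk hits with constant probability. Section 4 extends this to every vertex of a walk built from the meetings themselves.

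## 2 Full memory with unlabeled information exchange

Each agent draws a uniform name from $[0,1]$. Almost surely the names are distinct.

**Definition 1.** *The view of agent $i$ at round $0$ consists of her name, $s_i$ and $\alpha_i$. Her view at round $t$ consists of her own view at round $t-1$ and the view at round $t-1$ of the neighbor she hears.*

Views can be sent through the unlabeled oracle. A view is a finite list of reals, so by interleaving digits it has a code $y\in[0,1)$. An agent whose current estimate is $\hat x_i\in[0,1]$ expresses
$$x_i(t)=2^{-t}\big(\min\{\lfloor2^t\hat x_i\rfloor,\,2^t-1\}+y\big). \tag{3}$$
This opinion determines $y$ and is within $2^{-t}$ of $\hat x_i$.

We describe the content of a view by lists of random neighbors, as in the stack representation of random walks [18].

**Definition 2.** *A list system is a family $W=(W_u^k)_{u\in V,\,k\ge1}$ of independent variables, with $W_u^k$ uniform in $N_u$. The $W$-arc of index $k$ at $u$ goes from $u$ to $W_u^k$ and has length $k$. We write $D_W(u,v)$ for the resulting directed distance, and $D_W(u,A)$ for the distance to a set.*

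The ball $I_t(u)=\{v:D_W(u,v)\le t\}$ evolves as the *push process*: at each step, every member adds a fresh uniformly random neighbor. The next lemma is the usual time reversal between pull and push.

**Lemma 1.** *Fix $i$ and $t$. The meetings can be coupled with a list system $W$ so that the following holds. If $D_W(i,u)\le t$, the view of $i$ at round $t$ contains the view of $u$ at round $t-D_W(i,u)$. If $D_W(i,u)+k\le t$, it determines $W_u^k$, together with that agent's internal opinion and self confidence.*

*Proof.* Add fictitious independent meetings at rounds $0,-1,\dots$, and reveal the rounds in the order $t,t-1,\dots$. Put $I_0=\{i\}$. Obtain $I_k$ from $I_{k-1}$ by adding the agents heard by members of $I_{k-1}$ at round $t-k+1$. By induction, for $k\le t$, the set $I_k$ consists of the agents whose view at round $t-k$ is contained in the view of $i$.

If $u$ first appears in $I_k$, let $W_u^1,W_u^2,\dots$ be the neighbors she hears at rounds $t-k,t-k-1,\dots$. Agents in other components get independent lists. Each revealed meeting is a fresh uniform choice and fills the next empty place of a list. Hence $W$ is a list system, and $I_k=\{u:D_W(i,u)\le k\}$. The first $t-D_W(i,u)$ entries of the list of $u$ are real meetings, and they are recorded in the view of $u$ that $i$ holds. ∎

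A walk *reads* a list system if from each vertex it moves to the first unread entry of that vertex's list. Given what has been read, the unread parts again form a list system. So such a walk is a simple random walk. We denote its transition matrix by $P$ and its hitting time of a set $A$ by $\tau_A$.

Every entry of $P$ is at most $1/\delta$. Therefore, if at most $q$ entries are read one after another, then for each vertex $z$ and each integer $k\ge6q/\delta$,
$$\mathbf P[\text{at least }k\text{ of them equal }z]\le\binom qk\delta^{-k}\le2^{-k}. \tag{4}$$

## 3 Hitting a set with random meetings

In this section and the next, $K\ge1$ and $L\ge\log_2(2nK)$ are integers, and
$$H=\sqrt K+\min\big\{K/\delta,\ \sqrt{K\Delta/\delta}\big\}.$$

**Lemma 2.** *If $\mathbf P_o[\tau_A\le K]\ge1/4$, then for every integer $k\ge1$,*
$$\mathbf P\big[D_W(o,A)>CkL^3H\big]\le2^{-k}.$$

In order to prove this, we restrict $G$ to the component of $o$ and study the function
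$$h(u)=\mathbf E[D_W(u,A)].$$
We will show that $h$ has small mean square increments along the walk. For $a>0$, let
$$g_a(u)=\sum_wP(u,w)\,\mathbb 1[h(w)\le h(u)-a]$$
be the probability that one step lowers $h$ by at least $a$.

**Lemma 3.** *For all $u$ and $t$, $\mathbf E[h(u)-\min_{z\in I_t(u)}h(z)]\le t$. In particular,*
$$\sum_wP(u,w)\,(h(u)-h(w))_+\le1,\qquad g_a(u)\le1/a, \tag{5}$$
*and $g_a(u)=0$ for $a>d_u$.*

*Proof.* After $t$ steps, the push process contains a fresh push process started at a minimizer of $h$ in $I_t(u)$. So $h(u)\le t+\mathbf E[\min_{I_t(u)}h]$. Taking $t=1$ and using Markov's inequality gives (5). Finally, a nonzero value of $g_a(u)$ is at least $1/d_u$. ∎

The tail $1/a$ is too heavy for our purpose. We improve it using the fact that the push process soon draws about $\delta$ samples in parallel. The term of order $1/(\delta a)$ below plays the role of the $O(n/k)$ bound of [16]. Let $r=\lfloor\log_2\delta\rfloor$, so that $r+1\le L$.

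**Lemma 4.** *For every $u$ and $0<a\le n$,*
$$\sum_zP^r(u,z)\,g_a(z)\,\mathbb 1[h(z)\le h(u)+a/2]\ \le\ \theta_a:=\frac{37L^2}a\Big(\frac2\delta+\frac1a\Big).$$

*Proof.* Take the complete binary tree of depth $r$ and give each of its $2^r$ leaves one extra child. The tree has fewer than $3\delta$ non-root nodes. Place the root at $u$. In breadth-first order, place each other node at the first unread entry in the list of its parent's position. Given the earlier placements, each node is a uniform neighbor of its parent's position.

By (4) with $k=9L$ and a union bound, with probability at least $1-1/n$ no vertex carries more than $9L$ nodes. Then only arcs of index at most $18L$ were used, and the whole tree lies in $I_{18L^2}(u)$. By Lemma 3 and Markov's inequality,
$$\mathbf P\big[\text{some node has }h\le h(u)-a/2\big]\le\frac{36L^2}a+\frac1n\le\frac{37L^2}a. \tag{6}$$

Let $z_1,\dots,z_{2^r}$ be the positions at depth $r$, and put
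$$Y=\sum_jg_a(z_j)\,\mathbb 1[h(z_j)\le h(u)+a/2].$$
By (5), $Y\le2^r/a$. Given the $z_j$, the extra children are independent. Hence the event in (6) has conditional probability at least
$$1-e^{-Y}\ge\frac Y{1+Y}\ge\frac Y{1+2^r/a}.$$
So $\mathbf E[Y]\le(1+2^r/a)\,37L^2/a$. Each $z_j$ has law $P^r(u,\cdot)$, and dividing by $2^r>\delta/2$ gives the claim. ∎

We now use that $G$ is undirected to remove the indicator. Write
$$\|\psi\|^2=\sum_ud_u\psi(u)^2,\qquad \mathcal E(\psi,\varphi)=\sum_{\{u,w\}\in E}(\psi(u)-\psi(w))(\varphi(u)-\varphi(w)),$$
and $\mathcal E(\psi)=\mathcal E(\psi,\psi)$.

**Lemma 5.** *For every function $\psi$ and $4L\le a\le n$,*
$$\sum_zd_z\psi(z)^2g_a(z)\le4\theta_a\|\psi\|^2+\frac{8L}a\,\mathcal E(\psi).$$

*Proof.* By (5) and Markov's inequality, $r$ steps of the walk lower $h$ by more than $a/2$ with probability at most $2r/a\le1/2$. So the left side is at most
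$$2\sum_{z,u}d_zP^r(z,u)\,\psi(z)^2g_a(z)\,\mathbb 1[h(z)\le h(u)+a/2].$$
We have $d_zP^r(z,u)=d_uP^r(u,z)$ and $\psi(z)^2\le2\psi(u)^2+2(\psi(z)-\psi(u))^2$. By Lemma 4 and $g_a\le1/a$, the sum is at most
$$4\theta_a\|\psi\|^2+\frac4a\sum_{u,z}d_uP^r(u,z)(\psi(z)-\psi(u))^2 .$$
In the inner product weighted by degrees, the last sum equals $2\langle\psi,(I-P^r)\psi\rangle$. The operator $P$ is self-adjoint and $1-\lambda^r\le r(1-\lambda)$ on $[-1,1]$, so this is at most $2r\,\mathcal E(\psi)$. ∎

The last step adapts the classical argument that bounds the displacement of a walk by its entropy (see, for example, [3]).

*Proof of Lemma 2.* We may assume $o\notin A$. Put $R=h(o)$ and $\beta=1-1/(2K)$. For the simple random walk $X$ from $o$, define
$$\mu(z)=\sum_{k\ge0}\beta^k\,\mathbf P_o[X_k=z,\ k<\tau_A],\qquad f(z)=\mu(z)/d_z .$$
Then $f$ vanishes on $A$ and $\sum_z\mu(z)\le2K$. Since $\beta^K\ge1/2$, we also have
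$$(1-\beta)\sum_z\mu(z)=1-\mathbf E_o[\beta^{\tau_A}]\le7/8. \tag{7}$$
For $z\notin A$ we have $d_zf(z)=\mathbb 1[z=o]+\beta\sum_{w\in N_z}f(w)$. Multiplying by $\varphi(z)$ and summing shows that, for every $\varphi$ vanishing on $A$,
$$\beta\,\mathcal E(f,\varphi)=\varphi(o)-(1-\beta)\sum_z\mu(z)\varphi(z). \tag{8}$$

We use (8) twice. First let $\eta=K/n^2$, $\psi=\sqrt{f+\eta}$ and $\varphi=\ln(1+f/\eta)$. The inequality $(\sqrt x-\sqrt y)^2\le\frac14(x-y)(\ln x-\ln y)$ gives
$$\mathcal E(\psi)\le\frac14\mathcal E(f,\varphi)\le\frac{\ln(1+2n^2)}{4\beta}\le L,\qquad\text{and}\qquad\|\psi\|^2\le3K. \tag{9}$$

Next let $\varphi=\min\{h,R\}$. By (7) and (8), $\mathcal E(f,\varphi)\ge R/8$. Orient each edge as $(z,w)$ with $\varphi(z)\ge\varphi(w)$, and note that
$$f(z)-f(w)=\psi(z)^2-\psi(w)^2\le2\psi(z)\,|\psi(z)-\psi(w)| .$$
By the Cauchy–Schwarz inequality and (9),
$$R/8\le2\sqrt{LS},\qquad\text{where }S=\sum_z\psi(z)^2\sum_{w\in N_z}(\varphi(z)-\varphi(w))_+^2 .$$

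Let $R'=\min\{R,\Delta,n\}$. By Lemma 3, $(\varphi(z)-\varphi(w))_+\le\min\{R',(h(z)-h(w))_+\}$ on every edge. Hence
$$S\le\int_0^{R'}2a\sum_zd_z\psi(z)^2g_a(z)\,da .$$
We use $g_a\le1/a$ for $a<4L$ and Lemma 5 for $a\ge4L$. With (9) this gives
$$S\le CL^2K\,(R'/\delta+L)+16L^2R .$$
Therefore
$$R^2\le C\big(L^3KR'/\delta+L^4K+L^3R\big).$$
Substituting first $R'\le R$ and then $R'\le\Delta$, we obtain $R\le CL^3H$.

By Markov's inequality, the push process from $o$ meets $A$ within $\lceil2R\rceil$ steps with probability at least $1/2$. Restarting from $o$ in each of $k$ consecutive blocks of this length proves the lemma. ∎

## 4 Following a whole walk

A given vertex on the walk may have had a tiny chance of being visited, so Lemma 2 does not apply to it. We get around this by also using a few arcs of the list system that generates the walk.

**Lemma 6.** *Let $\Gamma,\Sigma$ be independent list systems, and let $X_0=i,X_1,\dots,X_K$ be the walk that reads $\Sigma$. With probability at least $1-2^{-2L}$, every $X_k$ can be reached from $i$ by a directed path that consists of*

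- *$\Gamma$-arcs of total length at most $CL^5H$, and*
- *at most $CL$ $\Sigma$-arcs, each of index at most $CL(L+K/\delta)$.*

*Proof.* Let $J=C_0L$ for a large integer constant $C_0$. Put $b=\lceil6K/\delta\rceil+J$ and $B=(J+1)b$. Call $X_0,\dots,X_k$ *light* if no vertex occurs in it more than $b$ times. By (4), the whole walk is light except with probability $n2^{-J}$.

Fix a target $v$. Starting from $A_0=\{v\}$ and $F_{-1}=\emptyset$, define
$$F_j=\{u:\mathbf P_u[\tau_{A_j}\le K]\ge1/4\},$$
$$A_{j+1}=F_j\cup\{u:\Sigma_u^k\in F_j\text{ for some }k\le B\}.$$
In the first line, $A_j$ is treated as a fixed set and the probability refers to a fresh walk. We have $A_j\subseteq F_j\subseteq A_{j+1}$. Let $\mathcal M$ be the $\sigma$-field generated by the *unordered* multisets $\{\Sigma_u^1,\dots,\Sigma_u^B\}$, $u\in V$. All the sets $A_j,F_j$ are $\mathcal M$-measurable. Let $\mathcal G_k=\sigma(\mathcal M,X_0,\dots,X_k)$.

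*Step 1: if $i\in A_J$, there is a short path to $v$.* The sets are independent of $\Gamma$. By Lemma 2, except with probability $nJ2^{-J}$, we have $D_\Gamma(u,A_j)\le CJL^3H$ for all $j<J$ and $u\in F_j$. From $A_{j+1}$ we can then reach $F_j$ by at most one $\Sigma$-arc of index at most $B$, and continue to $A_j$ by $\Gamma$-arcs. Doing this $J$ times gives a path of the required form.

*Step 2: conditioning on $\mathcal M$ rarely makes $A_j$ easy to hit.* Let $Q_{j,k}$ be the event that, for some $k'\in[k,K]$, the sequence $X_0,\dots,X_{k'}$ is light and $X_{k'}\in A_j$. Call the pair $(j,k)$ *bad* if $X_k\notin F_j$ and $\mathbf P[Q_{j,k}\mid\mathcal G_k]>1/2$. We claim that
$$\mathbf P[(j,k)\text{ is bad}]\le e^{-J/8}. \tag{10}$$

Condition on $\mathcal H=\sigma(A_0,\dots,A_j,X_0,\dots,X_k)\subseteq\mathcal G_k$. We may assume that $X_0,\dots,X_k$ is light and $X_k\notin F_j$, since otherwise the pair is not bad. The conditioning is an intersection of events, each of which concerns a single list. For $u\notin A_j$, it fixes at most $b$ initial entries of the list of $u$, and says that its first $B$ entries avoid $F_{j-1}$. So at least $Jb$ of these $B$ entries are unread. They are independent and uniform in $N_u\setminus F_{j-1}$, independently for different $u\notin A_j$.

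In each of these lists, cut the first $Jb$ unread entries into $J$ blocks of $b$ entries. For $l\le J$, run a walk from $X_k$ that reads only the $l$-th blocks. Let $Y_l$ indicate that it reaches $A_j$ within $K$ steps without running out of entries. Then $\mathbb 1[Q_{j,k}]\le Y_1$, and the $Y_l$ are i.i.d. given $\mathcal H$.

Such a walk can be coupled with a simple random walk so that the two agree until the latter enters $F_{j-1}$. Since $F_{j-1}\subseteq A_j$, this gives
$$\mathbf E[Y_l\mid\mathcal H]\le\mathbf P_{X_k}[\tau_{A_j}\le K]<1/4 .$$

We now use Hoeffding's averaging argument [15]. Given $\mathcal G_k$, the unread entries among the first $B$ are in uniformly random order, independently in different lists. Hence $q:=\mathbf E[Y_1\mid\mathcal G_k]$ equals $\mathbf E[\frac1J\sum_lY_l\mid\mathcal G_k]$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbf E[e^{Jq}\mid\mathcal H]\le\mathbf E\big[e^{\sum_lY_l}\mid\mathcal H\big]\le e^{J/4+J/8}.$$
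So $\mathbf P[q>1/2\mid\mathcal H]\le e^{-J/8}$, which proves (10).

*Step 3: if $i\notin A_J$, the walk is unlikely to visit $v$.* Let $\sigma_j$ be the first time the walk is in $A_j$, with $\sigma_j=\infty$ if there is none. These are stopping times for $(\mathcal G_k)$, and $\sigma_J\le\dots\le\sigma_0$. For $0\le j\le J$, let $\Omega_j\in\mathcal G_{\sigma_j}$ be the event that

- $i\notin A_J$ and $\sigma_j\le K$,
- $X_0,\dots,X_{\sigma_j}$ is light, and
- no pair $(l-1,\sigma_l)$ with $\max\{j,1\}\le l\le J$ is bad.

Let $j\ge1$. On $\Omega_j$ we have $\sigma_j\ge1$, and $X_{\sigma_j}$ is one of the first $B$ entries in the list of a vertex outside $A_j$. By the definition of $A_j$, it follows that $X_{\sigma_j}\notin F_{j-1}$. As $(j-1,\sigma_j)$ is not bad, the event $Q_{j-1,\sigma_j}$ has probability at most $1/2$ given $\mathcal G_{\sigma_j}$. Since $\Omega_{j-1}\subseteq\Omega_j\cap Q_{j-1,\sigma_j}$, we get $\mathbf P[\Omega_{j-1}]\le\mathbf P[\Omega_j]/2$. Thus $\mathbf P[\Omega_0]\le2^{-J}$, and by (10),
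$$\mathbf P[\text{the walk is light and visits }v,\text{ and }i\notin A_J]\le2^{-J}+J(K+1)e^{-J/8}.$$

Summing over $v$, the lemma fails with probability at most
$$n2^{-J}+n^2J2^{-J}+n\big(2^{-J}+J(K+1)e^{-J/8}\big).$$
This is at most $2^{-2L}$ when $C_0$ is large. ∎

*Proof of Theorem 3.* We prove slightly more: each walk may be stopped before step $K$, by a rule that uses its past and independent coins.

Let $W$ be the list system of Lemma 1. Split it into independent systems $\Gamma_u^k=W_u^{2k-1}$ and $\Sigma_u^k=W_u^{2k}$. An arc of index $k$ in either system has $W$-length at most $2k$. Run the $m$ walks from $i$ one after another, all reading $\Sigma$. They are independent and have the correct law. By (4), except with probability $n2^{-2L}$, they read at most
$$b^*=m+\lceil6mK/\delta\rceil+2L$$
entries of any list.

Given the earlier walks, the unread part of $\Sigma$ is a list system independent of $\Gamma$. The next walk is a prefix of the $K$-step walk that reads this system, so Lemma 6 applies to it, with indices shifted by at most $b^*$. Therefore, except with probability $(n+m)2^{-2L}\le2^{-L}$, every visited vertex $u$ satisfies
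$$D_W(i,u)+2b^*\le CL^5H+CL\big(b^*+L(L+K/\delta)\big)\le t .$$
The last inequality uses $H\le\sqrt K+K/\delta$. By Lemma 1, agent $i$ then knows every entry that the walks read, and she can reproduce them. ∎

## 5 Graph Oblivious Protocols

### 5.1 Walks

Consider the walk from $i$ that, at each vertex $u$, stops with probability $\alpha_u$ and returns $s_u$, and otherwise moves to a random neighbor. Its expected return value satisfies (1), so it equals $x_i^*$ (see [13]). The first protocol runs as many such walks as the view supports.

**Algorithm 1** Update rule of agent $i$ at round $t$

1. Decode the opinion heard and update the view.
2. Extract the entries $\Sigma_u^k=W_u^{2k}$ that are known by Lemma 1.
3. Using fresh stopping coins, run stopped walks from $i$ one after another, reading $\Sigma$. Halt when an unknown entry is needed or when $t$ walks are complete.
4. Let $\hat x_i$ be the average value returned by the completed walks, or $s_i$ if there are none.
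5. Express the opinion (3).

*Proof of Theorem 1, first protocol.* For the analysis only, set
$$m=\lceil32\Lambda/\varepsilon^2\rceil,\qquad K=\lceil\rho^{-1}\ln(8nm/\varepsilon)\rceil,\qquad L=\lceil\log_2(8nKm/\varepsilon)\rceil . \tag{11}$$
Then $K=O(\Lambda/\rho)$ and $L=O(\Lambda)$. So $t\ge C\Lambda^7\Phi_1$ meets the requirement of Theorem 3, and also gives $t\ge m$ and $2^{-t}\le\varepsilon/4$.

Fix $i$. With complete lists, successive stopped walks return i.i.d. values $Z_1,Z_2,\ldots\in[0,1]$ of mean $x_i^*$. Algorithm 1 averages an initial segment of this sequence. Each of the following events has probability at most $\varepsilon/(8n)$.

- One of the first $m$ walks makes more than $K$ steps. This has probability at most $m(1-\rho)^K$.
- Agent $i$ cannot reproduce the first $m$ walks when each is cut off at $K$ steps. This has probability at most $2^{-L}$, by the proof of Theorem 3.
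- For some $m'\ge m$, the average of $Z_1,\dots,Z_{m'}$ differs from $x_i^*$ by more than $\varepsilon/4$. The averages form a reverse martingale, so Doob's inequality and Hoeffding's lemma bound this probability by $2e^{-m\varepsilon^2/8}$.

Outside these events at least $m$ walks are completed, and $|x_i(t)-x_i^*|\le\varepsilon/2$. A union bound over $i$ gives expected error at most $\varepsilon/2+3\varepsilon/8$. ∎

### 5.2 Neighborhoods

In the second protocol, agent $i$ forms a directed graph on the agents who appear in her view. It has one arc from $u$ to $w$ if the view shows that $u$ has heard $w$. A vertex with no outgoing arc gets a loop. She solves (1) on this graph, with out-neighbors in place of neighbors, takes her own coordinate as $\hat x_i$, and expresses (3).

*Proof of Theorem 1, second protocol.* Take $K,L$ from (11) and $W$ from Lemma 1, and let $U=\{u:D_W(i,u)\le t/2\}$. Since $t\ge C\Lambda^7\Delta$, each of the following statements fails with probability at most $n^2e^{-4L}\le2^{-2L}$.

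(a) Every agent hears all her neighbors during the first $\lfloor t/2\rfloor$ rounds.

(b) For every $u$, all of $N_u$ occurs among the first $4\Delta L$ entries of $W_u$.

Apply Lemma 6 with $\Gamma=W$ and an auxiliary system $\Sigma$ independent of the meetings. Under (b), each $\Sigma$-arc can be replaced by a $W$-arc of length at most $4\Delta L$. As $H\le2\sqrt{K\Delta/\delta}$, the resulting paths have length at most $C(L^5H+L^2\Delta)\le t/2$. So a $K$-step walk from $i$, independent of the meetings, leaves $U$ with probability at most $2\cdot2^{-2L}$.

Under (a), all vertices of $U$ have their true neighborhoods in the graph formed by $i$. The stopped walks on that graph and on $G$ can then be coupled until they leave $U$. Hence
$$\mathbf E|\hat x_i-x_i^*|\le3\cdot2^{-2L}+(1-\rho)^K\le\frac{\varepsilon}{2n}.$$
Summing over $i$ and adding the rounding error $2^{-t}$ gives (2). ∎

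## 6 Lower Bound

In this section the parameters, the protocol and the round $t$ are as in Theorem 2. In every construction $G$ and $\alpha$ are fixed and public. An agent is either *free*, with $\alpha_i=\rho$ and $s_i=0$, or *stubborn*, with $\alpha_i=1$. Only the internal opinions of stubborn agents are unknown. All the graphs have at most $\Delta^3/\rho$ vertices.

### 6.1 Distant Opinions

**Lemma 7.** *Let $G$ be one of the allowed graphs, and suppose that $\mathbf E_i[\tau_Z]\le1/(2\rho)$ for an agent $i$ and a set $Z$. Then with probability more than $1/2$, some chain of meetings at increasing rounds carries information from $Z$ to $i$ by round $t$.*

*Proof.* Make the agents of $Z$ stubborn with a common opinion $\xi\in\{0,1\}$, and make the rest free. Then $x_i^*=\xi\,\mathbf E_i[(1-\rho)^{\tau_Z}]$, and this expectation is at least $1-\rho\,\mathbf E_i[\tau_Z]\ge1/2$. When no chain exists, $x_i(t)$ does not depend on $\xi$. If this had probability at least $1/2$, the expected error would be at least $1/8>\varepsilon$ for one value of $\xi$. ∎

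**Lemma 8.** *We have $t\ge c/\sqrt\rho$, even if every agent hears all her neighbors in every round.*

*Proof.* Let $d=\max\{\delta,2\}$ and $\ell=\lfloor(3\rho)^{-1/2}\rfloor\ge2$. Arrange $2\ell$ layers of $2d$ vertices in a cycle. Join consecutive layers by a $\lfloor d/2\rfloor$-regular bipartite graph. If $d$ is odd, add a perfect matching inside each layer. The graph is $d$-regular.

The layer of a random walk performs a symmetric walk on the cycle, which moves with probability at least $2/3$ at each step. So the layer $Z$ opposite to $i$ has $\mathbf E_i[\tau_Z]\le3\ell^2/2\le1/(2\rho)$. It is at distance $\ell$ from $i$, and Lemma 7 gives $t\ge\ell$. ∎

**Lemma 9.** *If $\rho\delta\Delta\le1/32$, then $t\ge c\sqrt{\Delta/(\delta\rho)}$.*

*Proof.* The complete bipartite graph $K_{\delta,\Delta}$ has $\delta$ *hubs* of degree $\Delta$ and $\Delta$ *leaves* of degree $\delta$. Let $\ell=\lfloor(8\rho\delta\Delta)^{-1/2}\rfloor\ge2$ and take $2\ell$ copies. In each copy, choose a hub, delete its edges to two leaves, and join those two leaves to each other. Then join the chosen hubs in a cycle. All degrees are preserved, and there are $2\ell\delta\Delta$ edges.

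Let $i$ and $z$ be opposite on the cycle. An expected hitting time is at most $2|E|$ times the distance [7], so $\mathbf E_i[\tau_z]\le4\ell^2\delta\Delta\le1/(2\rho)$. A chain from $z$ to $i$ must cross, in order, the $\ell$ edges of one half of the cycle. A given crossing occurs in a given round with probability $1/\Delta$. So a chain exists with probability at most
$$2\binom t\ell\Delta^{-\ell}\le2\Big(\frac{et}{\ell\Delta}\Big)^\ell .$$
By Lemma 7, $t>\ell\Delta/(2e)$. ∎

### 6.2 Estimating Bernoulli Distributions

As in [1], we now turn a protocol into an estimator of a Bernoulli mean. A *plug* is a clique on $\delta+1$ stubborn agents with one edge removed, all of them holding the same opinion. Each end of the removed edge is attached to a free agent by one new edge. So every agent of a plug has degree $\delta$.

**Lemma 10.** *Suppose that one of the allowed graphs consists of a set $U$ of free agents and $k\ge256$ plugs. Suppose also that the plugs are attached only to agents of degree $\Delta$, and that $\rho\sum_{u\in U}d_u\le2k$. Then*
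$$t\ge\frac{c\Delta}{1+k\varepsilon^2}.$$

*Proof.* Let $\xi_1,\dots,\xi_k\in\{0,1\}$ be the opinions of the plugs, and let $\bar\xi$ be their mean. Let $e_u$ be the number of edges from $u$ to plugs. Multiplying (1) by $d_u/(1-\rho)$ and summing over $U$ gives
$$\sum_{u\in U}w_ux_u^*=2k\bar\xi,\qquad\text{where }w_u=\frac{\rho d_u}{1-\rho}+e_u .$$
The weights add up to at most $6k$. So $\hat\xi=\frac1{2k}\sum_{u\in U}w_ux_u(t)$ satisfies $\mathbf E|\hat\xi-\bar\xi|\le3\varepsilon$ for every choice of the bits.

Let $\eta=12\varepsilon+2/\sqrt k\le1/4$. Draw the bits independently, either all with mean $p_+=1/2+\eta$ or all with mean $p_-=1/2-\eta$. Then
$$\mathbf E_\pm|\hat\xi-p_\pm|\le3\varepsilon+\frac1{2\sqrt k}=\frac\eta4 .$$
Comparing $\hat\xi$ with $1/2$ therefore identifies the sign with probability at least $3/4$ in both cases. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of $\hat\xi$ is at least $1/2$.

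On the other hand, $\hat\xi$ is a function of the meetings, the protocol's randomness, and the bits of those plugs that some free agent has heard. The set of these plugs is independent of the bits and has expected size at most $2kt/\Delta$. Each bit contributes divergence at most $(2\eta)^2/(p_+p_-)\le22\eta^2$. Hence $44kt\eta^2/\Delta\ge1/2$. Since $k\eta^2\le C(1+k\varepsilon^2)$, the claim follows. ∎

**Corollary 1.** *We have $t\ge c\min\{\Delta,\ \varepsilon^{-2}(1+1/(\delta\rho))\}$.*

*Proof.* If $\Delta<2048$, this follows from Lemma 8. Otherwise we apply Lemma 10 to two graphs.

The first has two free agents and $k=\Delta$ plugs, each attached to both of them. It gives $t\ge c\min\{\Delta,\varepsilon^{-2}\}$.

For the second, start from $K_{\delta,\Delta}$ with all agents free. Let $k=\max\{256,\lceil\rho\delta\Delta\rceil\}\le\delta\Delta/8$. On the leaves, add a simple graph with $k$ edges and maximum degree at most $\delta$. We can take part of a matching if $\delta=1$, and part of a circulant graph otherwise. At each leaf, delete as many edges to hubs as the leaf has gained. The hubs have now lost $2k$ edges in total, and we restore their degrees by attaching $k$ plugs. The free agents have total degree $2\delta\Delta$, so Lemma 10 applies and gives $t\ge c\min\{\Delta,1/(\delta\rho\varepsilon^2)\}$. ∎

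### 6.3 Final Lower Bound

*Proof of Theorem 2.* Let $\Psi=\varepsilon^{-2}(1+1/(\delta\rho))$. If $\rho\delta\Delta>1/32$, then $\Phi_2\le7\Delta$, and Corollary 1 gives $t\ge c\min\{\Psi,\Phi_2\}$. If $\rho\delta\Delta\le1/32$, the same bound follows from Corollary 1 and Lemma 9. Together with Lemma 8,
$$t\ge c\big(\rho^{-1/2}+\min\{\Psi,\Phi_2\}\big)\ge c\min\{\Phi_1,\Phi_2\}.\qquad∎$$
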